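# Deep Stable neural networks: the optimal sup-norm convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Favaro, Fortini and Peluchetti proved that, on $k$ inputs, the conditional density of a unit of a deep neural network (NN) with $\alpha$-Stable weights converges in sup-norm to a Stable density as the width $n$ grows. Their rate is at best $n^{-1/2+\epsilon}$, and its exponent decays geometrically with the depth when the layers grow jointly. We determine how far this rate can be improved. For $k\ge2$ and a class of activation functions that includes the hyperbolic tangent and the logistic function, no choice of the hidden weights, random or not, gives an error of smaller order than $n^{-(k+\alpha)/(k-1)}$. We then construct an initialization that attains this order at every layer under joint growth. Each of its units still has i.i.d. Stable weights, independent of the earlier layers, and only the dependence between the units of a layer is changed. Both results rest on a two-sided estimate: the sup-norm distance between two symmetric Stable densities is equivalent to a negative-order norm of the difference of their spectral measures. The estimate also gives the sharp rate for approximating a symmetric Stable density by one with a discrete spectral measure.

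## 1 Introduction

Wide NNs with Gaussian weights are approximately Gaussian processes (Neal, 1996; Matthews et al., 2018), and optimal rates for this approximation are known in several settings (Favaro et al., 2023; Celli and Peccati, 2025). With Stable weights the limit is a Stable process. This was proved for deep NNs by Favaro, Fortini and Peluchetti (2021), henceforth FFP. See Jung et al. (2021), Bordino et al. (2023) and Soto (2024) for other weights, other activation functions and functional convergence. Much less is known about rates in the Stable case, and the recent account in Celli (2026) lists those of FFP as the only ones. We begin by recalling them.

Fix $\alpha\in(0,2)$ and $k\ge2$. Let $\mathbb S$ be the unit sphere of $\mathbb R^k$, with surface measure $\lambda$. For a finite measure $\Gamma$ on $\mathbb S$, let $\mathrm{St}_k(\alpha,\Gamma)$ be the law with characteristic function $e^{-\gamma_\Gamma}$, where
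$$\gamma_\Gamma(t)=\int|s\cdot t|^\alpha\,\Gamma(\mathrm ds).$$
This law depends only on the symmetrization of $\Gamma$. We call $\Gamma$ *nondegenerate* if $\gamma_\Gamma>0$ on $\mathbb S$, in which case the law has a smooth density $g_\Gamma$. For $v\ne0$ put $[v]=\|v\|^\alpha\delta_{v/\|v\|}$, and put $[0]=0$.

Let $\mathbf X$ be an $I\times k$ input matrix whose rows $x_1,\dots,x_I$ satisfy
$$\{\mathbf 1,x_1,\dots,x_I\}\ \text{spans }\mathbb R^k.\tag{1}$$
With the activation function $\phi$ acting coordinatewise, the NN of width $n$ and depth $D\ge2$ is
$$f_i^{(1)}=\sum_{j=1}^Iw^{(1)}_{i,j}x_j+b_i^{(1)}\mathbf 1,\qquad f_i^{(l)}=\frac1{n^{1/\alpha}}\sum_{j=1}^nw^{(l)}_{i,j}\,\phi(f_j^{(l-1)})+b_i^{(l)}\mathbf 1 .$$
We call $\theta_i^{(l)}=((w^{(l)}_{i,j})_j,b_i^{(l)})$ the *row* of the unit. It is a *Stable row* if its entries are independent and symmetric $\alpha$-Stable, with scale $\sigma_w>0$ for the weights and $\sigma_b>0$ for the bias.

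If $\theta_i^{(l)}$ is a Stable row independent of the earlier layers, then given those layers $f_i^{(l)}$ has law $\mathrm{St}_k(\alpha,\Gamma_n^{(l)})$, where
$$\Gamma_n^{(l)}=\sigma_b^\alpha[\mathbf 1]+\frac{\sigma_w^\alpha}{n}\sum_{j=1}^n[\phi(f_j^{(l-1)})],\qquad l\ge2.\tag{2}$$
The infinitely wide limit is $q^{(l)}=\mathrm{St}_k(\alpha,\Gamma^{(l)})$, where
$$\Gamma^{(1)}=\sigma_b^\alpha[\mathbf 1]+\sigma_w^\alpha\sum_{j=1}^I[x_j],\qquad\Gamma^{(l)}=\sigma_b^\alpha[\mathbf 1]+\sigma_w^\alpha\int[\phi(f)]\,q^{(l-1)}(\mathrm df).$$
We write $g_n^{(l)}$ and $g^{(l)}$ for the two densities. If $\Gamma_n^{(l)}$ is degenerate, we set $\|g_n^{(l)}-g^{(l)}\|_\infty=+\infty$.

**Theorem 1 (FFP, Theorems 11 and 12).** *Assume (1), let $\phi$ be continuous, bounded and strictly monotone, and let all rows be independent Stable rows. Then $n^\delta\|g_n^{(l)}-g^{(l)}\|_\infty\to0$ in probability for every*
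$$\delta<\tfrac12(1+2k/\alpha)^{-(l-2)}.$$
*This is the "joint growth" setting. In the "sequential growth" setting, where the $f_j^{(l-1)}$ in (2) are replaced by independent draws from $q^{(l-1)}$, the conclusion holds for every $\delta<1/2$.*

Theorem 1 gives upper bounds only. It leaves open how accurate a NN of width $n$ can be, and whether depth must reduce this accuracy.

### 1.1 Our contributions

We answer both questions. Set
$$\kappa=\frac{k+\alpha}{k-1}=1+\frac{1+\alpha}{k-1},\qquad\eta=\min(\alpha,1).$$
We assume that, for some $c,C>0$,
$$\phi\text{ is Lipschitz and nonconstant},\qquad|\phi'(x)|\le Ce^{-c|x|}\ \text{a.e.},\qquad\inf\phi\le0\le\sup\phi.\tag{3}$$
This covers the three examples named by FFP, namely the logistic, hyperbolic tangent and Gaussian activation functions. It also covers the error function and the hard tanh.

A *coupled Stable NN* is a NN in which every $\theta_i^{(l)}$ is a Stable row independent of all the parameters of layers $1,\dots,l-1$. The joint law of the rows of a layer is otherwise free, and it may depend on $\mathbf X$ and on the earlier layers. In such a NN, $g_n^{(l)}$ is still the conditional density of every unit of layer $l$.

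**Theorem 2 (Optimal rate).** *Assume (1) and (3). There are $c,C>0$, not depending on $n$, such that the following holds for all large $n$.*

*i) For $l=2,\dots,D$ and for every value of the parameters of layers $1,\dots,l-1$,*
$$\|g_n^{(l)}-g^{(l)}\|_\infty\ge c\,n^{-\kappa}.$$

*ii) There is a coupled Stable NN of width $n$ such that, with probability at least $1-(\log n)^Cn^{-\eta/(k-1)}$,*
$$\max_{2\le l\le D}\|g_n^{(l)}-g^{(l)}\|_\infty\le C\,n^{-\kappa}.$$

Thus the optimal exponent is larger than $1$ and does not depend on the depth. Section 3.2 shows that it is the same under "sequential growth". For Cauchy weights, three inputs and $l=4$, Theorem 1 gives exponents below $1/98$, whereas the optimal exponent is $2$. Moreover, requiring every unit to keep exactly its Stable law costs only a constant factor over the best deterministic choice of hidden weights.

FFP compare densities through the inequality of Nolan (2010), which bounds $\|g_{\Gamma_1}-g_{\Gamma_2}\|_\infty$ by a multiple of $\|\gamma_{\Gamma_1}-\gamma_{\Gamma_2}\|_{L^1(\mathbb S)}$. We replace it by an equivalence. Put $M=k+2$, and let $\mathcal B$ be the set of functions $\psi\in C^M(\mathbb R^k)$ supported in the unit ball with $\|\psi\|_{C^M}\le1$. For a signed measure $\Delta$ on $\mathbb S$ define
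$$\|\Delta\|_*=\sup\Big\{\delta^{1+\alpha}\Big|\int\psi\Big(\frac{s-z}{\delta}\Big)\Delta(\mathrm ds)\Big|:\ \psi\in\mathcal B,\ z\in\mathbb R^k,\ 0<\delta\le1\Big\}.$$
Let $\mathcal S_A$ be the convex set of measures with $\Gamma(\mathbb S)\le A$ and $\gamma_\Gamma\ge1/A$ on $\mathbb S$.

**Theorem 3 (Stable densities).** *There are $c,C>0$, depending only on $\alpha,k,A$, such that for all symmetric $\Gamma_1,\Gamma_2\in\mathcal S_A$,*
$$c\,\|\Gamma_1-\Gamma_2\|_*\le\|g_{\Gamma_1}-g_{\Gamma_2}\|_\infty\le C\,\|\Gamma_1-\Gamma_2\|_*.$$
*The upper bound does not require symmetry.*

Let $E_n(\Gamma)$ be the infimum of $\|g_\Gamma-g_{\Gamma'}\|_\infty$ over nondegenerate measures $\Gamma'$ supported on at most $n$ points.

**Theorem 4 (Discrete spectral measures).** *Let $\Gamma\in\mathcal S_A$ be symmetric, let $h$ be the density of its absolutely continuous part, and put $Z=(\int h^{1/\kappa}\,\mathrm d\lambda)^\kappa<\infty$. With $c,C>0$ depending only on $\alpha,k,A$,*
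$$cZ\le\liminf_nn^\kappa E_n(\Gamma)\le\limsup_nn^\kappa E_n(\Gamma)\le CZ.$$
*In particular, $E_n(\Gamma)=O(n^{-\kappa})$ always, and $E_n(\Gamma)=o(n^{-\kappa})$ if and only if $\Gamma$ is singular.*

Byczkowski, Nolan and Rajput (1993) proved that $E_n(\Gamma)\to0$, and Davydov and Nagaev (2002) and Nolan (2010) gave further error bounds for such discretizations. To our knowledge the sharp order was not known. For $\alpha=1$, approximating $\gamma_\Gamma$ uniformly is the problem of approximating zonoids by zonotopes. Its optimal error is $n^{-1/2-3/(2k-2)}$ (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023), and Nolan's inequality transfers this bound to the densities. Theorem 4 improves it to $n^{-1-2/(k-1)}$.

Coupling units while preserving their laws is an established idea for random features (Yu et al., 2016). The other tools that we borrow are credited where they are used.

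### 1.2 Organization of the paper

Section 2 proves Theorems 3 and 4. Section 3 proves Theorem 2, treating in turn the lower bound, "sequential growth" and "joint growth". Section 4 discusses the scope of the results.

## 2 Proofs of Theorems 3 and 4

In this section constants depend only on $\alpha,k,A$, unless stated otherwise. We write $\Delta(\chi)=\int\chi\,\mathrm d\Delta$, and $B(z,r)$ for a closed ball. A finite partition of unity gives
$$|\Delta(\chi)|\le C\|\chi\|_{C^M(B(0,2))}\|\Delta\|_*.\tag{4}$$
Apply (4) to $\chi=1$ and to the functions $s\mapsto|s\cdot t|^\alpha$, $t\in\mathbb S$, mollified at a fixed small scale. This yields $\epsilon_0>0$ such that
$$\Gamma\in\mathcal S_A,\quad\Gamma'\ge0,\quad\|\Gamma'-\Gamma\|_*\le\epsilon_0\quad\Longrightarrow\quad\Gamma'\in\mathcal S_{2A}.\tag{5}$$

Estimates such as the following are standard (Watanabe, 2007; Schilling et al., 2012). We include a proof because we need uniform constants.

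**Lemma 5.** *Let $\Gamma\in\mathcal S_A$ and $g=g_\Gamma$. Then:*

*a) $\|\partial^mg\|_1\le C_m$ for every multi-index $m$;*

*b) $\int_{\|x\|>r}g\le Cr^{-\alpha}$ for $r>0$;*

*c) $g(x)\ge c_\Gamma(1+\|x\|)^{-k(1+\alpha)}$, where $c_\Gamma>0$ may depend on $\Gamma$.*

*Proof.* Let $c_\alpha^{-1}=\int_{\mathbb R}(1-\cos r)|r|^{-1-\alpha}\mathrm dr$. The Lévy measure of $g$ is the image of $c_\alpha|r|^{-1-\alpha}\mathrm dr\,\Gamma(\mathrm ds)$ under $(r,s)\mapsto rs$.

The part $|r|\le1$ has a smooth exponent $\gamma_0\ge\|t\|^\alpha/A-C$, whose derivatives of positive order are bounded by $C(1+\|t\|)$. So $e^{-\gamma_0}$ and its inverse Fourier transform lie in bounded subsets of the Schwartz space. Since $g$ is the convolution of the latter with a probability measure, a) follows.

Each coordinate is Stable with scale at most $A^{1/\alpha}$, which gives b).

For c), split off the compound Poisson vector corresponding to $c_\alpha(1+|r|)^{-1-\alpha}\mathrm dr\,\Gamma(\mathrm ds)$. The support of $\Gamma$ spans $\mathbb R^k$. Hence, for some $\epsilon>0$, with positive probability this vector has exactly $k$ jumps, whose directions have determinant at least $\epsilon$ in modulus. Given such directions, its density is at least $c_\Gamma(1+\|x\|)^{-k(1+\alpha)}$. Adding an independent vector preserves a bound of this form. ∎

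### 2.1 Proof of Theorem 3

Put $\Delta=\Gamma_1-\Gamma_2$ and $g_i=g_{\Gamma_i}$, and define
$$\mathcal Lu(x)=c_\alpha\int_0^\infty\!\!\int\{u(x+rs)+u(x-rs)-2u(x)\}\,\Delta(\mathrm ds)\,\frac{\mathrm dr}{r^{1+\alpha}}.$$
The operator $\mathcal L$ is bounded from $C_b^2$ to $L^\infty$. It commutes with translations and with convolution by integrable functions, and its Fourier multiplier is $\gamma_{\Gamma_2}-\gamma_{\Gamma_1}$. Differentiating the characteristic function along the segment from $\Gamma_2$ to $\Gamma_1$ gives the exact identity
$$g_1-g_2=\mathcal L\bar g,\qquad\bar g=\int_0^1g_{a\Gamma_1+(1-a)\Gamma_2}\,\mathrm da.\tag{6}$$
The probability density $\bar g$ satisfies a) and b) of Lemma 5.

*Upper bound.* Let $u=\psi(\cdot-z)$ with $\psi\in\mathcal B$. We estimate $\mathcal Lu(0)$.

For $r\le1$, the function $s\mapsto u(rs)+u(-rs)-2u(0)$ has $C^M(B(0,2))$-norm at most $Cr^2$. By (4), this range contributes at most $C\|\Delta\|_*$. So does the term $2u(0)$ for $r>1$.

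For $r>1$ we have $|\int u(\pm rs)\Delta(\mathrm ds)|\le r^{1+\alpha}\|\Delta\|_*$ by definition, and the integral vanishes unless $|r-\|z\||\le1$. Since $z$ is arbitrary, we conclude that $\|\mathcal L\psi\|_\infty\le C\|\Delta\|_*$ for all $\psi\in\mathcal B$.

Now let $(\chi_z)$ be a partition of unity formed by lattice translates of a smooth function supported in the unit ball. Using $\|w\|_\infty\le\|\partial_1\cdots\partial_kw\|_1$ for compactly supported $w$, we get
$$\|\mathcal L\bar g\|_\infty\le C\|\Delta\|_*\sum_z\|\chi_z\bar g\|_{C^M}\le C\|\Delta\|_*\sum_{|m|\le M+k}\|\partial^m\bar g\|_1\le C\|\Delta\|_* .$$

*Lower bound.* We first deconvolve (6), as in the proof of Wiener's lemma. Let $\varphi$ be a real Schwartz function whose Fourier transform equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. Put $\varphi_a=a^k\varphi(a\,\cdot)$ and $N=\|\mathcal L\varphi\|_\infty<\infty$. By homogeneity, $\|\mathcal L\varphi_a\|_\infty=a^{k+\alpha}N$.

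By Lemma 5 b) we can fix $a=a(\alpha,k,A)>0$ such that
$$\|\varphi_{2a}-\varphi_{2a}*\bar g\|_1\le C\int\min(1,a\|y\|)\,\bar g(y)\,\mathrm dy\le\tfrac12 .$$
Since $\varphi_a*\varphi_{2a}=\varphi_a$, we have
$$\varphi_a=\varphi_a*\bar g+\varphi_a*(\varphi_{2a}-\varphi_{2a}*\bar g).$$
Applying $\mathcal L$ and (6) gives $a^{k+\alpha}N\le\|\varphi\|_1\|g_1-g_2\|_\infty+\frac12a^{k+\alpha}N$. Hence $N\le C\|g_1-g_2\|_\infty$.

Let $u\in C^M$ be supported in a ball of radius $2$. Put $u_0=u*\varphi$ and $u_j=u*(\varphi_{2^j}-\varphi_{2^{j-1}})$ for $j\ge1$. Then $u=\sum_ju_j$ in $C_b^2$, and $u_j=u_j*\varphi_{2^{j+1}}$. All moments of $\varphi_2-\varphi_1$ vanish, so Taylor's formula gives $\|u_j\|_1\le C2^{-jM}\|u\|_{C^M}$. As $M>k+\alpha$,
$$\|\mathcal Lu\|_\infty\le N\sum_{j\ge0}2^{(j+1)(k+\alpha)}\|u_j\|_1\le C\|u\|_{C^M}\|g_1-g_2\|_\infty.\tag{7}$$

Finally, fix a smooth probability density $\chi$ supported in $[0,1]$. Given $\psi\in\mathcal B$, $z\in\mathbb R^k$ and $\delta=1/R\le1$, let
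$$u(y)=\psi\big(R(y/\|y\|-z)\big)\,\chi(\|y\|-R).$$
This function vanishes near the origin, is supported in $B(Rz,2)$, and has $\|u\|_{C^M}\le C$. By the symmetry of $\Delta$,
$$\mathcal Lu(0)=2c_\alpha\int_R^{R+1}\chi(r-R)\frac{\mathrm dr}{r^{1+\alpha}}\ \int\psi\Big(\frac{s-z}\delta\Big)\Delta(\mathrm ds).$$
The first integral is at least $(\delta/2)^{1+\alpha}$, so (7) completes the proof. ∎

### 2.2 A dyadic criterion

Assign each $s\in\mathbb S$ to one of the $2k$ faces of the cube $[-1,1]^k$, according to the first index $i$ that maximizes $|s_i|$ and the sign of $s_i$. Its *chart coordinates* are $(s_m/|s_i|)_{m\ne i}\in[-1,1]^{k-1}$.

For $j\ge0$, cut each face into dyadic cubes of side $2^{-j}$, using intervals $[a,b)$, closed when $b=1$. This gives nested partitions $\mathcal D_j$ of $\mathbb S$ into *cells*. Each cell has diameter at most $C2^{-j}$ and surface measure comparable to $2^{-j(k-1)}$. The part of $\mathbb S$ in the closed positive orthant is a union of cells.

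For a cell $Q$, let $\mathcal P_Q$ be the space of functions that vanish off $Q$ and, on $Q$, are polynomials of degree less than $M$ in each chart coordinate. Its dimension is $m_0=M^{k-1}$.

**Lemma 6.** *If $|\Delta(P)|\le\epsilon\,2^{j(1+\alpha)}\|P\|_\infty$ for all $j\ge0$, $Q\in\mathcal D_j$ and $P\in\mathcal P_Q$, then $\|\Delta\|_*\le C\epsilon$.*

*Proof.* Let $\chi(s)=\psi((s-z)/\delta)$ with $\psi\in\mathcal B$, and choose $j_0$ with $1\le2^{j_0}\delta<2$. For $j\ge j_0$, let $T_j$ be, on each cell of $\mathcal D_j$, the Taylor polynomial of $\chi$ of degree $M-1$ at the centre of the cell, in chart coordinates. Then $\|\chi-T_j\|_\infty\le C(2^j\delta)^{-M}$.

Put $T_{j_0-1}=0$. Each difference $T_j-T_{j-1}$ is a sum of at most $C(2^j\delta)^{k-1}$ elements of the spaces $\mathcal P_Q$, $Q\in\mathcal D_j$, each bounded by $C(2^j\delta)^{-M}$. Therefore
$$\delta^{1+\alpha}|\Delta(\chi)|\le C\epsilon\sum_{j\ge j_0}(2^j\delta)^{k+\alpha-M}\le C\epsilon.\qquad∎$$

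### 2.3 Proof of Theorem 4

*Upper bound.* We use an adaptive partition in the manner of Birman and Solomyak (1967). The resulting functional $Z$ is analogous to that of Zador (1982) in quantization.

Given $\epsilon>0$, call $Q\in\mathcal D_j$ *heavy* if $\Gamma(Q)>\epsilon2^{j(1+\alpha)}$. The number $N(\epsilon)$ of heavy cells is finite. Starting from $\mathcal D_0$, subdivide heavy cells until none remains. This partitions $\mathbb S$ into at most $C(1+N(\epsilon))$ cells, which we call leaves.

The mean of a bounded $\mathbb R^{m_0}$-valued function lies in the convex hull of its range. By Carathéodory's theorem, we can therefore replace $\Gamma$ on each leaf $Q$ by a positive measure on at most $m_0+1$ points of $Q$ with the same integrals over $\mathcal P_Q$. Let $\Gamma'$ be the resulting measure and $\Delta=\Gamma'-\Gamma$.

Let $Q\in\mathcal D_j$ and $P\in\mathcal P_Q$. If $Q$ is a union of leaves, then $\Delta(P)=0$. Otherwise $Q$ lies in a leaf of smaller level. That leaf is not heavy, so $|\Delta(P)|\le2\epsilon2^{j(1+\alpha)}\|P\|_\infty$. By Lemma 6, (5) and Theorem 3, we get $\|g_{\Gamma'}-g_\Gamma\|_\infty\le C\epsilon$ for small $\epsilon$.

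To count the heavy cells, let $h_j=\Gamma(Q)/\lambda(Q)$ on $Q\in\mathcal D_j$, and $h_i^*=\sup_{j\ge i}h_j$. The martingale $h_j$ converges $\lambda$-a.e. to $h$. By the weak-type maximal inequality, $(h_0^*)^{1/\kappa}$ is integrable, because $\kappa>1$.

On a heavy cell of level $j\ge i$ we have $h_j\ge c\,\epsilon2^{j(k+\alpha)}$, and hence $2^{j(k-1)}\le C(h_i^*/\epsilon)^{1/\kappa}$. The number of heavy cells of level at least $i$ is thus at most
$$C\int\sum_{j\ge i}2^{j(k-1)}\,1\big\{2^{j(k-1)}\le C(h_i^*/\epsilon)^{1/\kappa}\big\}\,\mathrm d\lambda\le C\epsilon^{-1/\kappa}\int(h_i^*)^{1/\kappa}\,\mathrm d\lambda.$$
Letting $\epsilon\to0$ and then $i\to\infty$ gives $\limsup_{\epsilon\to0}\epsilon N(\epsilon)^\kappa\le CZ$. For any $Z'>Z$, take $\epsilon=C'Z'n^{-\kappa}$ with $C'$ a large constant. Then $\Gamma'$ has at most $n$ atoms for large $n$, which proves the upper bound.

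*Lower bound.* Suppose that, for some $b>0$ and along a subsequence, $\|g_{\Gamma_n}-g_\Gamma\|_\infty\le bn^{-\kappa}$, where $\Gamma_n$ is symmetric with at most $2n$ atoms. It suffices to show that $b\ge cZ$.

By Scheffé's lemma the laws converge, so $\gamma_{\Gamma_n}\to\gamma_\Gamma$ uniformly on $\mathbb S$. Integrating over $\mathbb S$ shows that the total masses converge too. Hence $\Gamma_n\in\mathcal S_{2A}$ eventually.

Put $\epsilon=bn^{-\kappa}$. Theorem 3, tested with a nonnegative bump, shows that for $\delta\le1$,
$$\Gamma_n(B(z,\delta))=0\quad\Longrightarrow\quad\Gamma(B(z,\delta/2))\le C\epsilon\delta^{-1-\alpha}.\tag{8}$$

Take finitely many disjoint compact sets $F_i\subset\mathbb S$ of positive measure, and numbers $a_i>0$ with $h\ge a_i$ on $F_i$. Define $\delta_i$ by $a_i\delta_i^{k+\alpha}=C'\epsilon$. For large $n$ the $\delta_i$-neighbourhood of $F_i$ has measure at most $2\lambda(F_i)$. So $F_i$ is covered by at most $C\lambda(F_i)\delta_i^{1-k}$ balls of radius $\delta_i/2$.

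By (8), the balls whose doubles contain no atom of $\Gamma_n$ cover a part of $F_i$ of measure at most $C\lambda(F_i)/C'$. If $C'$ is a large constant, half of $F_i$ therefore lies within $2\delta_i$ of an atom. This requires at least $c\lambda(F_i)\delta_i^{1-k}$ atoms within $2\delta_i$ of $F_i$. These neighbourhoods are eventually disjoint, so
$$2n\ge c\,\epsilon^{-1/\kappa}\sum_ia_i^{1/\kappa}\lambda(F_i).$$
Thus $b^{1/\kappa}\ge c\sum_ia_i^{1/\kappa}\lambda(F_i)$. Taking the supremum over $(F_i,a_i)$ gives $b\ge cZ$. ∎

## 3 Optimal sup-norm convergence rates

From now on constants may depend on everything except $n$. Replacing $\phi$ by $-\phi$ amounts to changing the sign of the weights, so we assume $\sup\phi>0$. Let $\mathcal C=\mathbb R^k$ if $\inf\phi<0$, and $\mathcal C=[0,\infty)^k$ if $\inf\phi=0$. Let $\mu^{(l)}$ be the law of $\phi(f)$ for $f\sim q^{(l)}$. It is carried by a bounded subset of $\mathcal C$.

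### 3.1 The lower bound

**Lemma 7.** *For every $l$, the measure $\Gamma^{(l)}$ is nondegenerate, and $\mu^{(l)}$ dominates a positive multiple of Lebesgue measure on $(\inf\phi,\sup\phi)^k$. For $l\ge2$, $\Gamma^{(l)}\ge c\lambda$ on $\mathbb S\cap\mathcal C$.*

*Proof.* By (1), $\Gamma^{(1)}$ is nondegenerate. Suppose that $\Gamma^{(l)}$ is. By (3) and Lemma 5 c), $\prod_i|\phi'(f_i)|\le Cg^{(l)}(f)$ a.e. Every Borel set $F\subset(\inf\phi,\sup\phi)^k$ lies in $\phi(\mathbb R^k)$, so the area formula gives
$$\mathrm{Leb}(F)\le\int_{\{\phi(f)\in F\}}\prod_i|\phi'(f_i)|\,\mathrm df\le C\mu^{(l)}(F).$$
Up to a null set, this cube contains $\mathcal C\cap B(0,r)$ for some $r>0$. Polar coordinates then give $\Gamma^{(l+1)}\ge c\lambda$ on $\mathbb S\cap\mathcal C$. In particular, $\Gamma^{(l+1)}$ is nondegenerate. ∎

*Proof of Theorem 2 i).* The measure (2) has at most $n+1$ atoms, whatever the vectors $f_j^{(l-1)}$ are. By Lemma 7, the symmetrization of $\Gamma^{(l)}$ has $Z>0$. The claim follows from Theorem 4. ∎

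This argument only needs $\Gamma^{(l)}\ge c\lambda$ on some open set. Hence i) also holds for every continuous $\phi$ with $|\phi(x)|\le C(1+|x|^\beta)$, $\beta<1$, that is $C^1$ with nonzero derivative on some interval.

### 3.2 The "sequential growth" setting

We now construct $n$ dependent vectors, each with law $\mu^{(l)}$, whose empirical spectral measure has error $O(n^{-\kappa})$. Since $\kappa>1$, this is less than the contribution $1/n$ of a single unit. We first balance most of the units, leaving a bounded discrepancy in each cell. We then cancel that discrepancy exactly by adjusting the lengths of the remaining vectors.

The first lemma is a randomized form of the argument of Beck and Fiala (1981). See Deville and Tillé (2004) and Bansal (2019) for related forms. We write $P_V$ for the orthogonal projection onto $V$.

**Lemma 8.** *Let $\mathcal H$ be a real separable Hilbert space and $V$ a subspace of dimension $d\ge1$. For $i=1,\dots,m$, let $(\Omega_i,\pi_i)$ be a probability space, with measurable maps $a_i:\Omega_i\to\mathbb R^p$ and $u_i:\Omega_i\to\mathcal H$ such that $\|a_i\|_{\ell^1}\le1$ and $\|u_i\|\le b$ pointwise. There is a coupling $(\omega_i)$ of the $\pi_i$ such that*
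$$S_a=\sum_i\{a_i(\omega_i)-\pi_i(a_i)\},\qquad S_u=\sum_i\{u_i(\omega_i)-\pi_i(u_i)\}$$
*satisfy $\|S_a\|_{\ell^\infty}\le9$ and $\|P_VS_u\|\le9db$ almost surely, and $\mathbb E\|S_u\|^2\le5mb^2$.*

*Proof.* Append to $a_i$ the $d$ coordinates of $P_Vu_i/(b\sqrt d)$ in an orthonormal basis of $V$. Now $\|a_i\|_{\ell^1}\le2$, and the second bound follows from the first.

Suppose first that the $\Omega_i$ are finite. We run a random walk started at the vector $x(i,\omega)=\pi_i\{\omega\}$. Call a pair $(i,\omega)$ *alive* if its current value lies in $(0,1)$, and suppose that $N>0$ pairs are alive. Call a coordinate $r$ *large* if $\sum_{\text{alive}}|a_{i,r}(\omega)|>8$. At most $N/4$ coordinates are large.

The walk will preserve $\sum_\omega x(i,\omega)=1$, so at most $N/2$ indices $i$ have an alive pair. Consider the vectors $z$ supported on alive pairs that satisfy
$$\sum_\omega z(i,\omega)=0\ \text{ for all }i,\qquad\sum_{i,\omega}z(i,\omega)a_{i,r}(\omega)=0\ \text{ for all large }r.$$
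They form a space of dimension at least $N/4$. The nonnegative quadratic form $\|\sum z(i,\omega)u_i(\omega)\|^2$ on $\mathbb R^N$ has trace at most $Nb^2$. It is therefore at most $4b^2$ at some unit vector $z$ of this space.

Move along $z$ or $-z$ until some alive pair reaches $0$ or $1$, choosing the sign so that the step has mean zero. After finitely many steps we reach a $0$–$1$ vector $x'$ with $\mathbb Ex'=x$. It selects one point $\omega_i\sim\pi_i$ for each $i$.

A coordinate of $S_a$ does not change while it is large, and afterwards it changes by at most $8$ in total. By the orthogonality of martingale increments,
$$\mathbb E\|S_u\|^2\le4b^2\,\mathbb E\|x'-x\|_{\ell^2}^2\le4mb^2 .$$

In general, partition $\Omega_i$ into finitely many sets on which each coordinate of $a_i$ oscillates by at most $1/m$. Apply the finite case to the conditional means of $a_i$ and $u_i$. Then draw the $\omega_i$ independently from the conditional laws on the selected sets. This adds at most $1$ to the first bound and $mb^2$ to the last. ∎

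All choices in this proof can be made measurably in an additional parameter, so the lemma may be applied conditionally.

The next lemma is also a consequence of the characterization of sums of uniform variables in Mao, Wang and Wang (2019). We give an explicit construction.

**Lemma 9.** *Let $|\xi|\le1$ and $\mathbb E[\xi\mid\mathcal F]=0$. On an extension of the probability space there are $U_1,\dots,U_6$, each uniform on $[-\frac12,\frac12]$ given $\mathcal F$, with $\sum_rU_r=\xi$.*

*Proof.* Let $Y,Y'$ be independent and uniform on $[0,1)$, independent of everything else. Put $K=\lfloor Y+\xi\rfloor\in\{-1,0,1\}$. Then $\mathbb E[K\mid\mathcal F]=0$, so $K$ is conditionally symmetric.

Set $U_1=Y+\xi-K-\frac12$ and $U_2=\frac12-Y$. If $K=0$, set $U_3=-U_4=Y'-\frac12$. Otherwise set $U_3=KY'/2$ and $U_4=K(1-Y')/2$. Finally, set $U_5=U_3$ and $U_6=U_4$. Each $U_r$ is conditionally uniform, $U_1+U_2=\xi-K$, and $U_3+\dots+U_6=K$. ∎

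**Proposition 10.** *Let $\mu=\mu^{(l)}$, and let $\mathcal H,V,d$ be as in Lemma 8. Let $\Psi:\mathbb S\to\mathcal H$ satisfy $\|\Psi(s)-\Psi(s')\|\le H\|s-s'\|^\eta$. For $n\ge C$ there are random vectors $v_1,\dots,v_n$, each with law $\mu$, such that*
$$\Delta=\frac1n\sum_{j=1}^n[v_j]-\int[v]\,\mu(\mathrm dv)$$
*satisfies*
$$\|\Delta\|_*\le Cn^{-\kappa}\quad\text{a.s.},\tag{9}$$
$$\|P_V\Delta(\Psi)\|\le CdH\,n^{-1-\eta/(k-1)}\quad\text{a.s.},\qquad\mathbb E\|\Delta(\Psi)\|^2\le CH^2n^{-1-2\eta/(k-1)}.\tag{10}$$
*Here $C$ depends only on $\alpha,k,\mu$.*

*Proof.* Describe $v\in\mathcal C$ by $\rho=\|v\|^\alpha$ and its direction $s$, chosen arbitrarily in $\mathbb S\cap\mathcal C$ if $v=0$. Under $\mu$, $\rho$ is bounded by some $\bar\rho$. By Lemma 7 there is $\rho_0>0$ such that, with $y$ the chart coordinates of $s$,
$$\mu\ge c\,\mathrm d\rho\,\mathrm dy\quad\text{on }[\rho_0,5\rho_0]\times(\mathbb S\cap\mathcal C).\tag{11}$$
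Let $N_0$ be a large integer and $c_1$ a small constant, chosen below in this order. Let $J$ be the largest integer with $2^{J(k-1)}\le c_1n$, and let $\mathcal Q$ be the set of cells of $\mathcal D_J$ contained in $\mathcal C$.

*Step 1: random nodes.* We use a stochastic quadrature in the spirit of Haber (1969). Let $z_1,\dots,z_{m_0}$ be the points of the grid $\{\frac1{M+1},\dots,\frac M{M+1}\}^{k-1}$. For $\tau\in[-\tau_0,\tau_0]^{k-1}$, let $\ell_i^\tau$ be the Lagrange polynomials of the shifted grid $(z_i+\tau)$, and put $a_i(\tau)=\sum_{i'}\ell_i^\tau(z_{i'})$.

Fix $\tau_0>0$, depending only on $k$, so that the shifted grid lies in $(0,1)^{k-1}$ and $|a_i(\tau)-1|\le1/3$. For every polynomial $P$ of degree less than $M$ in each variable,
$$\sum_ia_i(\tau)P(z_i+\tau)=\sum_iP(z_i).$$

Transport this construction to each $Q\in\mathcal Q$, using a uniform shift $\tau_Q$. We obtain nodes $s_{Q,i}\in Q$, weights $a_{Q,i}$ and uniformly bounded functions $\ell_{Q,i}\in\mathcal P_Q$. Put
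$$\Lambda_Q=\sum_ia_{Q,i}\delta_{s_{Q,i}},\qquad\Lambda=\sum_Q(\Lambda_Q-\mathbb E\Lambda_Q),\qquad\mathcal I\chi=\sum_{Q,i}\chi(s_{Q,i})\ell_{Q,i}.$$
For $Q\in\mathcal Q$ and $P\in\mathcal P_Q$ we have $\Lambda(P)=0$ and $\mathcal IP=P$.

Couple the shifts by Lemma 8, with zero $\mathbb R^p$-valued maps and $u_Q=\Lambda_Q(\Psi-\Psi(s_Q))$, where $s_Q$ is a fixed point of $Q$. The total mass of $\Lambda_Q$ is not random, so $S_u=\Lambda(\Psi)$. Also $\|u_Q\|\le CH2^{-J\eta}$. Let $\mathcal F$ be the $\sigma$-algebra generated by the shifts.

*Step 2: reserved vectors.* At each node we will place $6N_0$ vectors with
$$s=s_{Q,i},\qquad\rho=3\rho_0a_{Q,i}+2\rho_0U,\tag{12}$$
where each $U$ is uniform on $[-\frac12,\frac12]$ given $\mathcal F$. This requirement determines the law of each such vector, however the variables $U$ are chosen later. That law is carried by $[\rho_0,5\rho_0]\times Q$, and its density with respect to $\mathrm d\rho\,\mathrm dy$ is at most $C2^{J(k-1)}$.

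Let $\nu$ be the sum of all these laws. By (11), $\nu\le CN_0c_1n\mu$, and we choose $c_1$ so that $\nu\le n\mu/2$. The number $n_1$ of unreserved vectors is then at least $n/2$, and $\mu_1=(n\mu-\nu)/n_1$ is a probability measure.

*Step 3: unreserved vectors.* Given $\mathcal F$, couple $v_1,\dots,v_{n_1}$, each with law $\mu_1$, by Lemma 8. As the $\mathcal H$-valued map take $u(v)=\rho\,(\Psi-\mathcal I\Psi)(s)$. Since $\mathcal I$ reproduces constants on each cell of $\mathcal Q$, we have $\|u\|\le CH2^{-J\eta}$.

As coordinates of the $\mathbb R^p$-valued map take
$$\frac{2^{-(j-J)(1+\alpha)}}{2m_0\bar\rho}\,\rho P(s),\qquad J\le j\le J+n,\quad Q\in\mathcal D_j,$$
where $P\in\mathcal P_Q$ runs over the $m_0$ monomials in the chart coordinates of $Q$ rescaled to $[0,1]^{k-1}$. Each $s$ lies in one cell of each level, so the $\ell^1$-norm is at most $1$.

Let $\Xi=\sum_{j\le n_1}[v_j]-n_1\int[v]\,\mu_1(\mathrm dv)$. Lemma 8 and the equivalence of norms on polynomials give
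$$|\Xi(P)|\le C_2\,2^{(j-J)(1+\alpha)}\|P\|_\infty\qquad(j\ge J,\ Q\in\mathcal D_j,\ P\in\mathcal P_Q).\tag{13}$$
For $j>J+n$ this holds because $\Xi$ has total variation at most $2n\bar\rho$. The constant $C_2$ depends only on $k$ and $\bar\rho$. We may therefore fix $N_0$ in advance so that
$$\xi_{Q,i}=-\frac{\Xi(\ell_{Q,i})}{2\rho_0N_0}\in[-1,1].$$
Moreover $\mathbb E[\xi_{Q,i}\mid\mathcal F]=0$, since $\ell_{Q,i}$ is $\mathcal F$-measurable and each $v_j$ has conditional law $\mu_1$.

*Step 4: cancellation.* Apply Lemma 9 to $\xi_{Q,i}$, and use each of the six resulting variables $N_0$ times in (12). Permute all $n$ vectors uniformly at random. Each then has law $(n_1\mu_1+\nu)/n=\mu$, and
$$n\Delta=\Xi-\sum_{Q,i}\Xi(\ell_{Q,i})\,\delta_{s_{Q,i}}+18\rho_0N_0\Lambda.\tag{14}$$
Equivalently, $n\Delta(\chi)=\Xi(\chi-\mathcal I\chi)+18\rho_0N_0\Lambda(\chi)$. For $\chi=\Psi$, the two terms are multiples of the sums $S_u$ in our two applications of Lemma 8. Since $2^{-J}\le Cn^{-1/(k-1)}$, this proves (10).

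If $Q\in\mathcal D_j$ with $j\le J$, then $\Delta$ vanishes on $\mathcal P_Q$, by Step 1 and because $\Delta$ is carried by $\mathcal C$. For $j>J$ use (13), together with the fact that the last two terms of (14) have bounded total variation on each cell of $\mathcal D_J$. In both cases the hypothesis of Lemma 6 holds with $\epsilon=Cn^{-1}2^{-J(1+\alpha)}\le Cn^{-\kappa}$. This proves (9). ∎

Given the $v_j$, draw $\check f_j^{(l)}$ from the conditional law of $f\sim q^{(l)}$ given $\phi(f)=v_j$. Each $\check f_j^{(l)}$ has law $q^{(l)}$. Inserting these vectors in (2) gives the measure
$$\check\Gamma_n^{(l+1)}=\Gamma^{(l+1)}+\sigma_w^\alpha\Delta.$$
Let $\check p_n^{(l+1)}$ and $\check g_n^{(l+1)}$ be the associated Stable law and density. By (9), (5) and Theorem 3, for large $n$,
$$\|\check g_n^{(l+1)}-g^{(l+1)}\|_\infty\le Cn^{-\kappa}\quad\text{a.s.}\tag{15}$$
Together with Section 3.1, this shows that $n^{-\kappa}$ is the optimal rate in the "sequential growth" setting.

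### 3.3 The "joint growth" setting

Under "joint growth" a Stable row produces a unit with conditional law $p_n^{(l)}=\mathrm{St}_k(\alpha,\Gamma_n^{(l)})$, which differs from $q^{(l)}$. To match all $n$ units with the vectors $\check f_j^{(l)}$, we need a total variation distance of order $o(1/n)$. Since $\phi$ saturates, it is enough to match them after clipping their coordinates. The estimates (10) provide this.

Put $L=(\log n)^2$, and let $\mathrm{cl}:\mathbb R^k\to[-L,L]^k$ clip each coordinate. Let $d_n(p,q)$ be the total variation distance between the images of $p$ and $q$ under $\mathrm{cl}$. Given $A$, define
$$W(t)=\prod_{i=1}^k\big\{2L+2\min(e^L,2/|t_i|)\big\},\qquad\mathcal H=L^2\big(\mathbb R^k,\,W(t)e^{-\|t\|^\alpha/A}\mathrm dt\big).$$
Integrating one coordinate at a time gives, for every fixed $c>0$,
$$\int W(t)e^{-c\|t\|^\alpha}\mathrm dt\le CL^k.\tag{16}$$

**Lemma 11.** *Let $\Gamma\in\mathcal S_A$ and $q=\mathrm{St}_k(\alpha,\Gamma)$. For large $n$ there is a subspace $V\subset\mathcal H$ of dimension at most $(\log n)^C$ with the following property. For every $\Gamma'\in\mathcal S_A$, with $q'=\mathrm{St}_k(\alpha,\Gamma')$ and $\zeta=\gamma_{\Gamma'}-\gamma_\Gamma$,*
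$$d_n(q',q)\le C\big(L^{k/2}\|P_V\zeta\|+\|\zeta\|^2+n^{-2}\big).$$

*Proof.* For a Borel set $F$, let $G$ be the indicator of $\{x\in[-e^L,e^L]^k:\mathrm{cl}(x)\in F\}$. By Lemma 5 b), both laws give mass at most $Cn^{-2}$ to the complement of this cube. So it suffices to bound $|q'(G)-q(G)|$ uniformly in $F$.

Split the range of each coordinate into $[-e^L,-L]$, $(-L,L)$ and $[L,e^L]$. This gives
$$\hat G(t)=\sum_{\varepsilon\in\{-,0,+\}^k}\hat G_\varepsilon\big((t_i)_{\varepsilon_i=0}\big)\prod_{i:\,\varepsilon_i\ne0}e_{\varepsilon_i}(t_i).\tag{17}$$
Here $e_\pm$ is the Fourier transform of the indicator of $\pm[L,e^L]$, and $G_\varepsilon$ is the indicator of a subset of $(-L,L)^{\{i:\,\varepsilon_i=0\}}$. Since $|e_\pm(t_i)|\le\min(e^L,2/|t_i|)$, we have $|\hat G|\le W$.

By Taylor's formula,
$$|e^{-\gamma_{\Gamma'}}-e^{-\gamma_\Gamma}+\zeta e^{-\gamma_\Gamma}|\le\zeta^2e^{-\|t\|^\alpha/A}.$$
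Parseval's identity then yields
$$|q'(G)-q(G)|\le|\langle\zeta,h_G\rangle|+\|\zeta\|^2,\qquad h_G=\frac{\operatorname{Re}\hat G}{W}\,e^{\|t\|^\alpha/A-\gamma_\Gamma}.$$
We have $|h_G|\le1$, and so $\|h_G\|\le CL^{k/2}$ by (16).

Put $T=L^{1/\alpha}$ and $K=\lceil e^2kLT\rceil$. Let $V$ be spanned by the real and imaginary parts of the functions
$$1\{\|t\|\le T\}\,\frac{e^{\|t\|^\alpha/A-\gamma_\Gamma(t)}}{W(t)}\,t^m\prod_{i:\,\varepsilon_i\ne0}e_{\varepsilon_i}(t_i),\qquad|m|<K,\quad\varepsilon\in\{-,0,+\}^k.$$
Its dimension is at most $2(3K)^k\le(\log n)^C$.

In the integral defining each $\hat G_\varepsilon$, replace the exponential by its Taylor polynomial of degree $K-1$. For $\|t\|\le T$, the error in the exponential is at most $(kLT)^K/K!\le e^{-K}$, so the error in (17) is at most $e^{-K}W$. By (16),
$$\operatorname{dist}(h_G,V)^2\le CL^k\big(e^{-2K}+e^{-L/(2A)}\big)\le Cn^{-2}.$$
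Hence $|\langle\zeta,h_G\rangle|\le CL^{k/2}\|P_V\zeta\|+Cn^{-1}\|\zeta\|$, and the lemma follows. ∎

*Proof of Theorem 2 ii).* Fix $A$ such that $\Gamma^{(l)}\in\mathcal S_{A/2}$ for all $l\le D$. Let $\Psi(s)\in\mathcal H$ be the function $t\mapsto|s\cdot t|^\alpha$. We have
$$\big||s\cdot t|^\alpha-|s'\cdot t|^\alpha\big|\le2\|t\|^\alpha\|s-s'\|^\eta,$$
so by (16) the map $\Psi$ satisfies the hypothesis of Proposition 10 with $H=CL^{k/2}$.

For each $l<D$, construct $(\check f_j^{(l)})_{j\le n}$ as in Section 3.2, using the subspace $V$ that Lemma 11 associates with $\Gamma^{(l+1)}$. By (5), $\check\Gamma_n^{(l+1)}\in\mathcal S_A$ for large $n$. The difference of the two exponents is $\zeta=\sigma_w^\alpha\Delta(\Psi)$. Lemma 11 and (10) give
$$\mathbb E\,d_n(\check p_n^{(l+1)},q^{(l+1)})\le(\log n)^Cn^{-1-\eta/(k-1)}.\tag{18}$$

We now build the rows one layer at a time. Let $l<D$, let $\mathcal F_{l-1}$ be generated by everything drawn for the earlier layers, and put $p_n^{(1)}=q^{(1)}$. Given $\mathcal F_{l-1}$, a row $\theta$ produces a unit $f(\theta)$, which has law $p_n^{(l)}$ when $\theta$ is a Stable row.

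Take a maximal coupling of the clipped images of $q^{(l)}$ and $p_n^{(l)}$, and extend it by regular conditional distributions. This gives a coupling, measurable in the earlier layers, of a vector $\check f\sim q^{(l)}$ and a Stable row $\theta$ such that
$$\mathbb P\big[\mathrm{cl}(\check f)\ne\mathrm{cl}(f(\theta))\mid\mathcal F_{l-1}\big]=d_n(p_n^{(l)},q^{(l)}).$$

Draw the family $(\check f_j^{(l)})_{j\le n}$ independently of $\mathcal F_{l-1}$. Then draw each $\theta_j^{(l)}$ from the conditional law of $\theta$ given $\check f=\check f_j^{(l)}$. Each $\check f_j^{(l)}$ has law $q^{(l)}$, so each $\theta_j^{(l)}$ is a Stable row independent of $\mathcal F_{l-1}$. For layer $D$ use independent Stable rows. The result is a coupled Stable NN.

Let $\mathcal E_l$ be the event that $\mathrm{cl}(f_j^{(l)})=\mathrm{cl}(\check f_j^{(l)})$ for all $j\le n$. Then $\mathbb P[\mathcal E_1]=1$, and a union bound gives
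$$\mathbb P[\mathcal E_l^c\mid\mathcal F_{l-1}]\le n\,d_n(p_n^{(l)},q^{(l)}).\tag{19}$$

On $\mathcal E_l$, assumption (3) gives $\|\phi(f_j^{(l)})-\phi(\check f_j^{(l)})\|\le Ce^{-cL}$ for all $j$. The exponents of $p_n^{(l+1)}$ and $\check p_n^{(l+1)}$ then differ by at most $Ce^{-cL}\|t\|^\alpha$, with a smaller $c$. In particular, $\Gamma_n^{(l+1)}\in\mathcal S_{2A}$ for large $n$. By Fourier inversion,
$$\|g_n^{(l+1)}-\check g_n^{(l+1)}\|_\infty\le Ce^{-cL}\quad\text{on }\mathcal E_l.\tag{20}$$

Integrate (20) over $B(0,n^{2/\alpha})$ and use Lemma 5 b) outside this ball. This gives $d_n(p_n^{(l+1)},\check p_n^{(l+1)})\le Cn^{-2}$ on $\mathcal E_l$. By (18) and (19), for $l\le D-2$,
$$\mathbb P[\mathcal E_l\cap\mathcal E_{l+1}^c]\le(\log n)^Cn^{-\eta/(k-1)}.$$
Hence $\mathcal E_1\cap\dots\cap\mathcal E_{D-1}$ has the required probability. On this event, (15) and (20) give $\|g_n^{(l)}-g^{(l)}\|_\infty\le Cn^{-\kappa}$ for $l=2,\dots,D$. ∎

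## 4 Discussion

### 4.1 Independence and heavy tails

Some dependence between units is necessary in Theorem 2 ii). With independent rows, Theorem 3 and (4) give, with probability tending to one,
$$\|g_n^{(2)}-g^{(2)}\|_\infty\ge c\,|\Gamma_n^{(2)}(\mathbb S)-\Gamma^{(2)}(\mathbb S)|.$$
The right side has order $n^{-1/2}$ by the central limit theorem. So the exponent $1/2$ in Theorem 1 comes from independence, and the exponent $\kappa$ comes from the finite width itself.

The second obstruction has no Gaussian counterpart, since for $\alpha=2$ every covariance matrix is represented exactly by $k$ atoms. For $\alpha<2$, the tails of the conditional law concentrate along $n+1$ lines. The gaps between these lines reach unit size at distance $R\approx n^{1/(k-1)}$ from the origin. A Stable density with a regular spectral measure has size $R^{-(k+\alpha)}\approx n^{-\kappa}$ there, which explains the exponent.

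### 4.2 Scope and open problems

As in FFP, the inputs and the depth are fixed, and the error concerns the density conditional on the earlier layers. The lower bound does not apply to the unconditional law, which is a mixture of such densities.

Our coupling depends on $\mathbf X$, and we have neither tracked the dependence of the constants on $k$ nor made the construction computationally efficient. Exponential saturation of $\phi$ is used in Lemma 7 and in the clipping argument. Whether a coupled Stable NN attains the rate $n^{-\kappa}$ for slowly saturating or unbounded activation functions remains open.
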